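\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\qm}{q_{\mathrm{mbf}}}
\newcommand{\qe}{q_{\mathrm{epm}}}
\newcommand{\qn}{q_{\mathrm{nepm}}}

\title{Moving the Center of the Exterior Distance Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine what happens to R. Polyak's exterior point method (EPM) when its center approaches the solution and the scaling parameter $k$ is fixed.

Moving the center was expected to accelerate the method. We show that it destroys linear convergence on every convex problem in which the constraints affect the optimal value. If the centers converge fast, then the objective error at step $s$ is asymptotic to $\sigma/(ks)$, where $\sigma$ is the least $\ell_1$ norm of a Lagrange multiplier. Whatever the speed of the improving centers, the method selects multipliers of this least norm.

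One scalar normalization of the multipliers reverses the effect. After $N$ steps, the averaged iterate of the normalized method violates each of the $m$ constraints by at most $\ln(m+1)/(kN)$, regardless of the input data.

Under the standard second order conditions, the normalized method converges linearly for every $k>0$. Its convergence factor never exceeds that of the modified barrier method, and can only decrease as the center improves.
\end{abstract}
\maketitle

\section{Introduction}

In P. Huard's method of centers \cite{huard} all progress comes from the center. Each step finds an interior point with a smaller objective value, and this value defines the next distance function. J. Renegar's polynomial algorithm \cite{renegar} works in the same way.

In the Modified Barrier Function (MBF) method of R. Polyak \cite{polyak92} all progress comes from the Lagrange multipliers. The method converges with a fixed scaling parameter, and it is a proximal method for the dual problem (see \cite{jensen}, \cite{pt}).

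Polyak combined the two mechanisms, first in \cite{polyak97} and later in the Exterior Distance Function (EDF) and the Exterior Point Method (EPM) of \cite{edf}. For a fixed center he proved convergence in value. Under second order conditions and for large $k$ he also proved a linear rate.

The center is what distinguishes the EDF from the MBF. The introduction of \cite{edf} asserts that changing the scaling parameter, the center, or both leads to superlinear convergence. The theorems of \cite{edf}, however, keep the center fixed, and the algorithm in its Section 8 moves the center only finitely many times. So we ask: \emph{what does the EPM do when its center, as in Huard's method, is taken all the way to the solution?}

The first half of the paper gives the answer. The errors are then never summable, so even linear convergence is impossible (Theorem \ref{T:slow}). For monotone centers, every convex problem behaves asymptotically like the problem $\min\{\sigma x\mid x\ge0\}$ in one variable, where $\sigma$ is the least $\ell_1$ norm of a Lagrange multiplier. This yields the exact rate and identifies the dual limit set (Theorem \ref{T:main}). Neither uniqueness of solutions nor second order conditions are needed.

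It is known that a slowly vanishing penalty term makes gradient and proximal methods select particular solutions (see H. Attouch and R. Cominetti \cite{ac} and A. Cabot \cite{cabot}). We borrow the form of the limiting argument from that theory. The EPM has no such term built in. An $\ell_1$ penalty appears by itself, and its weight cannot be made summable by any choice of centers tending to the solution.

The second half of the paper makes the center useful. The EPM implicitly divides the multipliers by the gap between the objective values at the center and at the current iterate. We use instead the gap between the value at the center and the current dual bound. The resulting Normalized EPM (NEPM) minimizes the same EDF and converges for every monotone sequence of centers. It satisfies an ergodic feasibility bound that contains only $m$, $k$ and the number of steps $N$ (Theorem \ref{T:nepm}).

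For comparison, the ergodic bounds of S. Yan and N. He \cite{yanhe} for Bregman multiplier methods depend on an optimal multiplier, and the analysis of E. Laude \cite{laude} assumes that one exists. Without a constraint qualification, R. Andrews, J. Carpentier and A. Taylor \cite{act} bound the violation of the last iterate of the quadratic augmented Lagrangian method, with a fixed penalty, by $O(N^{-1/2})$. Their constant depends on the problem. We show that neither this method nor the MBF method has a bound independent of the problem.

The logarithmic potential behind our bound is familiar from multiplicative weights methods \cite{ahk}, where the target value of the objective is fixed and is located by an outer search. Updating a target value from dual bounds is familiar from level methods \cite{lnn}.

Finally, we compute the local convergence factors of the EPM, the MBF method and the NEPM (Theorem \ref{T:rate}), by the eigenvalue technique that is classical for multiplier methods \cite{bertsekas}. The center contributes one term of rank one. This term slows the EPM down and speeds the NEPM up.

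\section{Problem formulation and basic assumptions}

Throughout, $f$ and $-c_1,\dots,-c_m$ are convex $C^1$ functions on $\RR^n$, and the problem is
\begin{equation}\label{P}
f^*=\min\{f(x)\mid x\in\Omega\},\qquad \Omega=\{x: c_i(x)\ge0,\ i=1,\dots,m\}.
\end{equation}
Unless stated otherwise, the following conditions hold.
\begin{enumerate}
\item[A.] The solution set $X^*$ is nonempty and bounded.
\item[B.] There is $\tilde x$ with $\gamma=\min_i c_i(\tilde x)>0$.
\item[C.] $\inf_{\RR^n}f<f^*$, that is, $\nabla f(x^*)\ne0$ for $x^*\in X^*$.
\end{enumerate}
Conditions A and B are those of \cite{edf}. Condition C says that the constraints cannot be dropped. It implies $f(y)>f^*$ for all $y\in\intr\Omega$.

We write $e=(1,\dots,1)^T$, $|\mu|=\sum_i|\mu_i|$ and
$$L(x,\mu)=f(x)-(\mu,c(x)),\qquad d(\mu)=\inf_x L(x,\mu).$$
The function $d$ is upper semicontinuous, and $d\le f^*$ on $\RR^m_+$. For any $x^*\in X^*$, the dual solution set is the nonempty polytope
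\begin{equation}\label{Lstar}
\begin{split}
L^*&=\{\mu\ge0: d(\mu)=f^*\}\\
&=\{\mu\ge0:\nabla c(x^*)^T\mu=\nabla f(x^*),\ (\mu,c(x^*))=0\}.
\end{split}
\end{equation}
By C, we have $0\notin L^*$, and \emph{two proportional vectors of $L^*$ are equal}. Let
$$\sigma=\min\{|\mu|:\mu\in L^*\}>0,\qquad L_1^*=\{\mu\in L^*:|\mu|=\sigma\}.$$
The definition of $d$ gives
\begin{align}
(\mu^*,c(x))&\le f(x)-f^*, && \mu^*\in L^*,\ x\in\RR^n,\label{saddle}\\
f^*-d(\mu)&\ge\gamma|\mu|-(f(\tilde x)-f^*), && \mu\ge0.\label{slater}
\end{align}

For $\nu\in\RR^m_{++}$ and $\mu\in\RR^m_+$ we use the Kullback--Leibler divergence, with $0\ln0=0$:
\begin{equation}\label{KL}
D(\nu,\mu)=\sum_i\Big(\mu_i\ln\frac{\mu_i}{\nu_i}+\nu_i-\mu_i\Big)\ge\sum_i(\sqrt{\nu_i}-\sqrt{\mu_i})^2 .
\end{equation}
For fixed $\mu$ it tends to zero as $\nu\to\mu$.

\section{Exterior Point Method with a moving center}

Fix $k>0$. The EDF with center $y\in\intr\Omega$ is
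$$\mathcal L_y(x,\la,k)=-\ln(f(y)-f(x))-k^{-1}\sum_{i=1}^m\la_i\ln(kc_i(x)+1),$$
with the value $+\infty$ where a logarithm is undefined.

Let $y_s$ be the center used at step $s\ge1$. It enters only through the level $\tau_s=f(y_s)>f^*$. Given $\la_{s-1}\in\RR^m_{++}$, the step computes
\begin{equation}\label{step}
x_s\in\argmin_x\mathcal L_{y_s}(x,\la_{s-1},k),\qquad
\hat\la_{i,s}=\frac{\la_{i,s-1}}{kc_i(x_s)+1},\quad i=1,\dots,m.
\end{equation}
The EPM continues with $\la_s=\hat\la_s$. The centers may be chosen by any rule, including rules that depend on the iterates.

The multipliers for the original problem \eqref{P} are
$$\mu_s=\hat\la_s/w_s,\qquad\text{where}\quad w_s=(\tau_s-f(x_s))^{-1}.$$
We put $d_s=d(\mu_s)$ and denote the errors of the center, of the primal iterate and of the dual iterate by
$$\Delta_s=\tau_s-f^*,\qquad h_s=f^*-f(x_s),\qquad g_s=f^*-d_s .$$
Thus $\Delta_s>0$, $g_s\ge0$ and $1/w_s=\Delta_s+h_s$. The error $h_s$ may have either sign.

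\begin{lemma}\label{L:mass}
Assume only A and $\tau_s>f^*$. Then $x_s$ exists, $\nabla_xL(x_s,\mu_s)=0$, $d_s=L(x_s,\mu_s)$ and
\begin{align}
(\mu_s,c(x_s))&=g_s-h_s,\label{gap}\\
|\hat\la_s|-|\la_{s-1}|&=kw_s(h_s-g_s),\label{mass1}\\
k+|\la_{s-1}|&=w_s\big(k(\tau_s-d_s)+|\mu_s|\big).\label{mass2}
\end{align}
If the levels $\tau_s$ are bounded, so is the sequence $\{x_s\}$.
\end{lemma}

\begin{proof}
The convex function $\max\{f-f^*,-c_1,\dots,-c_m\}$ has the nonempty bounded level set $X^*$, so all its level sets are bounded \cite[Corollary 8.7.1]{rock}. Hence the domain of the EDF is bounded, uniformly for bounded $\tau_s$. The domain is open and contains $X^*$, and the EDF tends to $+\infty$ at its boundary. So a minimizer exists.

The stationarity condition, divided by $w_s$, is $\nabla_xL(x_s,\mu_s)=0$. By convexity $d_s=L(x_s,\mu_s)$, which is \eqref{gap}. Summing the equalities $\la_{i,s-1}=\hat\la_{i,s}+kw_s\mu_{i,s}c_i(x_s)$ gives \eqref{mass1}. Combining \eqref{mass1} with $k=kw_s(\Delta_s+h_s)$ gives \eqref{mass2}.
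\end{proof}

By \eqref{mass2}, the sum of the EPM multipliers grows by less than $k$ per step. On the other hand, the optimal multipliers for the EDF with center $y_s$ form the set $\Delta_s^{-1}L^*$, which escapes to infinity as $\Delta_s\to0$. So the multipliers lag behind their target.

\begin{theorem}\label{T:slow}
For any $k>0$, any $\la_0\in\RR^m_{++}$ and any centers, monotone or not, with $\liminf f(y_s)=f^*$, the EPM satisfies
$$\sum_{s}\max\{f^*-f(x_s),0\}=\infty,\qquad \sum_s\dist(x_s,X^*)=\infty .$$
\end{theorem}

\begin{proof}
Let $h_s^+=\max\{h_s,0\}$ and suppose that $\sum h_s^+<\infty$. Since $d(0)<f^*$ and $d$ is upper semicontinuous, there is $\delta>0$ such that $|\mu_s|\le\delta$ implies $g_s\ge2\delta$. For large $s$ we have $h_s\le\delta$. Then \eqref{mass1} and $w_s=|\la_s|/|\mu_s|$ give
\begin{align*}
|\la_s|+k\delta w_s&\le|\la_{s-1}| &&\text{if }|\mu_s|\le\delta,\\
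(1-k\delta^{-1}h_s^+)\,|\la_s|&\le|\la_{s-1}| &&\text{if }|\mu_s|>\delta .
\end{align*}
Therefore $|\la_s|\le K$ for some constant $K$. It follows that $w_s\le K/(k\delta)$ in the first case and $w_s\le K/\delta$ in the second. This contradicts $\liminf 1/w_s\le\liminf(\Delta_s+h_s^+)=0$.

The second series diverges because $h_s\le\dist(x_s,X^*)\max_{X^*}\|\nabla f\|$ by convexity.
\end{proof}

\section{Convergence of the EPM with a moving center}

Let the levels be nonincreasing and tend to $f^*$. For the problem $\min\{\sigma x\mid x\ge0\}$ we have $\mu_s=\sigma$ and $d_s=f^*$, so \eqref{mass2} becomes a scalar recursion for $w_s$. For a general problem we use this recursion to define a comparison sequence:
\begin{equation}\label{W}
W_0=0,\qquad (\sigma+k\Delta_s)W_s=\sigma W_{s-1}+k .
\end{equation}
We write $a_N\sim b_N$ if $a_N/b_N\to1$.

\begin{theorem}\label{T:main}
Let $f(y_s)$ be nonincreasing and tend to $f^*$. Then $W_s\to\infty$, and for any $k>0$ and $\la_0\in\RR^m_{++}$ the EPM has the following properties:
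\begin{enumerate}
\item[1)] $f(x_s)\to f^*$, $d(\mu_s)\to f^*$, $\dist(\mu_s,L^*_1)\to0$ and $f(y_s)-f(x_s)\sim1/W_s$;
\item[2)] $\displaystyle\sum_{s=1}^N(f^*-f(x_s))\sim\frac\sigma k\ln W_N$;
\item[3)] if $s\Delta_s$ has a finite limit, in particular if the centers converge linearly, then
$$f^*-f(x_s)\sim\frac{\sigma}{ks};$$
\item[4)] if $\nabla f$ and all $\nabla c_i$ are locally Lipschitz, then $\mu_s$ converges to a point of $L_1^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with the sequence \eqref{W}. Since $\Delta_s$ is nonincreasing, induction gives $\Delta_sW_s<1$. Hence
\begin{equation}\label{dW}
0<\sigma(W_s-W_{s-1})=k(1-\Delta_sW_s)<k .
\end{equation}
If $W_s$ were bounded, its increments would tend to $k/\sigma$, which is absurd. So $W_s\to\infty$. For $s\ge2$ let
\begin{equation}\label{alpha}
\alpha_s=1-\frac{W_{s-1}}{W_s}=\frac k\sigma\Big(\frac1{W_s}-\Delta_s\Big).
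\end{equation}
Then $0<\alpha_s<1$ and $\sigma\alpha_s\le k/W_s$, so $\alpha_s\to0$. Also $\alpha_s^2\le\frac k\sigma(W_{s-1}^{-1}-W_s^{-1})$ by \eqref{dW}. Consequently
\begin{equation}\label{sums}
\sum_{s=2}^N\alpha_s\sim\ln W_N\to\infty,\qquad \sum_s\alpha_s^2<\infty .
\end{equation}

Next we derive the basic inequality. Put
$$t_s=w_s/W_s,\qquad \nu_s=\la_s/W_s=t_s\mu_s .$$
From $h_s=1/(t_sW_s)-\Delta_s$ and \eqref{alpha} we get $kh_s=\sigma\alpha_s+k(1-t_s)/(t_sW_s)$. Since $k/W_s\ge\sigma\alpha_s$, this implies
\begin{equation}\label{th}
k(t_s-1)h_s\le\sigma\alpha_s\Big(t_s-1-\frac{(t_s-1)^2}{t_s}\Big).
\end{equation}
The update \eqref{step} reads $\nu_{i,s-1}=b_i\nu_{i,s}$ with $b_i=(1+kc_i(x_s))/(1-\alpha_s)$. For $\mu^*\in L_1^*$, the inequality $\ln b_i\le b_i-1$ gives
\begin{align*}
D(\nu_s,\mu^*)-D(\nu_{s-1},\mu^*)&=\sum_i\big(\mu_i^*\ln b_i-\nu_{i,s}(b_i-1)\big)\\
&\le\frac{(\mu^*-\nu_s,\ kc(x_s)+\alpha_se)}{1-\alpha_s}.
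\end{align*}
By \eqref{saddle} and \eqref{gap}, the numerator is at most
$$k(t_s-1)h_s-kt_sg_s+\alpha_s(\sigma-t_s|\mu_s|).$$
Using \eqref{th}, we obtain for every $\mu^*\in L_1^*$
\begin{equation}\label{basic}
D(\nu_s,\mu^*)\le D(\nu_{s-1},\mu^*)-\frac{\alpha_s}{1-\alpha_s}R_s,
\end{equation}
where
$$R_s=t_sP_s+\sigma\frac{(t_s-1)^2}{t_s},\qquad P_s=|\mu_s|-\sigma+\frac{kg_s}{\alpha_s}.$$

1) Let $V_s=\min\{D(\nu_s,\mu^*):\mu^*\in L_1^*\}$. We first show that $V_s\to0$.

Along any subsequence on which $P_s$ is bounded above, $\mu_s$ is bounded and $g_s\to0$, so the limit points of $\mu_s$ lie in $L^*$. Hence $\liminf P_s\ge0$. Moreover, if $P_s\to0$ along a subsequence, then these limit points lie in $L_1^*$.

Consider a subsequence along which $\limsup R_s\le0$. For large $s$ we have $P_s\ge-\sigma/2$, and so $R_s\ge\sigma(t_s/2-2+1/t_s)$. Thus, along the subsequence, $t_s$ stays in a compact subset of $(0,\infty)$. Both terms of $R_s$ then have nonnegative lower limits, so both tend to zero. Therefore $t_s\to1$, $P_s\to0$, $\dist(\nu_s,L_1^*)\to0$ and $V_s\to0$ along the subsequence.

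It follows that for each $\eps>0$ there is $\delta>0$ such that, for large $s$, the inequality $V_s>\eps$ implies $R_s\ge\delta$. By \eqref{basic},
$$V_s\le\max\{\eps,\ V_{s-1}-\delta\alpha_s\}$$
for all large $s$. As $\sum\alpha_s=\infty$, the sequence $V_s$ enters $[0,\eps]$ and stays there. So $V_s\to0$, and \eqref{KL} gives
\begin{equation}\label{nu}
\dist(\nu_s,L_1^*)\to0,\qquad |\nu_s|\to\sigma .
\end{equation}

Now we pass from $\nu_s$ to $\mu_s$. By \eqref{nu}, $|\la_s|\sim\sigma W_s$. Dividing \eqref{mass2} by $|\la_s|=w_s|\mu_s|$, we get
$$1+k\,\frac{\Delta_s+g_s}{|\mu_s|}=\frac{k+|\la_{s-1}|}{|\la_s|}\to1 .$$
So $g_s/|\mu_s|\to0$. By \eqref{slater} the sequence $\mu_s$ is bounded. Hence $g_s\to0$, and all limit points of $\mu_s$ lie in $L^*$. Every limit point of $(\nu_s,\mu_s)$ is thus a pair of proportional vectors of $L^*$, and these must be equal. Therefore $t_s\to1$ and $\dist(\mu_s,L_1^*)\to0$. Finally, $f(y_s)-f(x_s)=1/(t_sW_s)\to0$, so $f(x_s)\to f^*$.

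2) For $\mu^*\in L_1^*$, it follows from \eqref{saddle} and \eqref{step} that
$$kh_s\le-k(\mu^*,c(x_s))\le\sum_i\mu_i^*\ln\frac{\la_{i,s}}{\la_{i,s-1}} .$$
Since $\la_{i,N}=O(W_N)$, summation gives $k\sum_{s\le N}h_s\le\sigma\ln W_N+O(1)$.

For the opposite bound, divide \eqref{mass1} by $W_s$ and drop $g_s$. This gives $kt_sh_s\ge|\nu_s|-(1-\alpha_s)|\nu_{s-1}|$. Subtracting \eqref{th}, we obtain
$$kh_s\ge|\nu_s|-|\nu_{s-1}|+\alpha_s\big(|\nu_{s-1}|-\sigma(t_s-1)\big).$$
The factor of $\alpha_s$ tends to $\sigma$. It remains to sum and use \eqref{sums}.

3) Let $s\Delta_s\to b$ and $\omega=k/(\sigma+kb)$. From \eqref{W},
$$(\sigma+k\Delta_s)(W_s-\omega s)=\sigma\big(W_{s-1}-\omega(s-1)\big)+k\omega(b-s\Delta_s).$$
So $|W_s-\omega s|\le|W_{s-1}-\omega(s-1)|+o(1)$, and $W_s\sim\omega s$. Then
$$sh_s=\frac{s}{t_sW_s}-s\Delta_s\to\frac1\omega-b=\frac\sigma k .$$

4) Fix $x^*\in X^*$. Since $\mu_s$ is bounded, there is $K$ that bounds both $\|\nabla_xL(x^*,\mu_s)\|$ and the Lipschitz constant of $\nabla_xL(\cdot,\mu_s)$ on the unit ball around $x^*$. A gradient step from $x^*$ with step size $1/K$ shows that
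$$g_s\ge(\mu_s,c(x^*))+\frac1{2K}\|\nabla_xL(x^*,\mu_s)\|^2 .$$
Both terms are nonnegative, so the residual of $\mu_s$ in the linear system \eqref{Lstar} is $O(\sqrt{g_s})$. By Hoffman's theorem \cite{hoffman}, the distance to the solution set of a consistent linear system of equations and inequalities is at most a constant times the residual. Hence $\sigma-|\mu_s|\le K_1\sqrt{g_s}$ for some $K_1$, and
$$-\alpha_sP_s\le K_1\alpha_s\sqrt{g_s}-kg_s\le\frac{K_1^2}{4k}\alpha_s^2 .$$
Now \eqref{basic} gives $D(\nu_s,\mu^*)\le D(\nu_{s-1},\mu^*)+O(\alpha_s^2)$. By \eqref{sums}, $D(\nu_s,\mu^*)$ converges for each $\mu^*\in L_1^*$. If $\mu^*$ is a limit point of $\nu_s$, then the limit is zero. Thus $\nu_s\to\mu^*$ and $\mu_s\to\mu^*$.
\end{proof}

The selection of $L_1^*$ is due to the motion of the center. With a fixed center, the EPM started at $\la_0=\mu^*/\Delta_1$ has $\mu_s=\mu^*$ for all $s$, for any positive $\mu^*\in L^*$.

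\section{Normalized Exterior Point Method}

The optimal multipliers for step $s+1$ are $\mu^*/(\tau_{s+1}-f^*)$, $\mu^*\in L^*$. The EPM uses $\mu_s/(\tau_s-f(x_s))$, so it takes $f(x_s)$ as its estimate of $f^*$. A better estimate is the dual bound $d_s=f(x_s)-(\mu_s,c(x_s))$, which costs one scalar product.

Let $\tau_1\ge\tau_2\ge\dots>f^*$. The NEPM performs the step \eqref{step} and then sets
\begin{equation}\label{nepm}
\la_s=\frac{\mu_s}{\tau_{s+1}-d_s}.
\end{equation}
The method is well defined by Lemma \ref{L:mass}, because $d_s\le f^*<\tau_{s+1}$. When the center does not move, \eqref{nepm} is simply
$$\la_s=\frac{\hat\la_s}{1+(\hat\la_s,c(x_s))}.$$

For $s\ge2$ the NEPM satisfies
\begin{equation}\label{theta}
\mu_{i,s}(1+kc_i(x_s))=\theta_s\mu_{i,s-1},\qquad i=1,\dots,m,
\end{equation}
where
\begin{equation}\label{theta2}
\theta_s=\frac{\tau_s-f(x_s)}{\tau_s-d_{s-1}}=\frac{k(\tau_s-d_s)+|\mu_s|}{k(\tau_s-d_{s-1})+|\mu_{s-1}|}.
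\end{equation}
The last equality is \eqref{mass2}.

The $m+1$ logarithms in the EDF have weights proportional to $k,\la_1,\dots,\la_m$. We measure the share of each weight by the positive numbers
$$\ell_{0,s}=\ln\frac{k+|\la_s|}{k},\qquad \ell_{i,s}=\ln\frac{k+|\la_s|}{\la_{i,s}},\quad i=1,\dots,m .$$

\begin{lemma}\label{L:pot}
Assume only A. Then the sequence $d_s$ of the NEPM is nondecreasing. For all $s\ge1$ and $\beta\in[d_s,f^*]$,
\begin{align}
-kc_i(x_s)&\le\ell_{i,s-1}-\ell_{i,s},\qquad i=1,\dots,m,\label{pot1}\\
f(x_s)-\beta&\le(\tau_s-\beta)(1+\ell_{0,s-1})-(\tau_{s+1}-\beta)(1+\ell_{0,s}).\label{pot2}
\end{align}
\end{lemma}

\begin{proof}
Let $s\ge2$ and $\Gamma=\tau_s-d_{s-1}$. We use \eqref{theta}, the inequality $t/(1+kt)\le t$ for $t>-1/k$, and $d_{s-1}\le L(x_s,\mu_{s-1})$. They give
$$(\mu_s,c(x_s))\le\theta_s(\mu_{s-1},c(x_s))\le\theta_s(f(x_s)-d_{s-1})=\theta_s(1-\theta_s)\Gamma .$$
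Hence
$$\tau_s-d_s=\theta_s\Gamma+(\mu_s,c(x_s))\le\theta_s(2-\theta_s)\Gamma\le\Gamma,$$
that is, $d_s\ge d_{s-1}$.

Now let $s\ge1$ and $Z=k(\tau_s-d_s)+|\mu_s|$. By \eqref{mass2}, \eqref{nepm} and $\tau_{s+1}\le\tau_s$,
\begin{equation}\label{Z}
k+|\la_{s-1}|=w_sZ,\qquad k+|\la_s|\le\frac{Z}{\tau_{s+1}-d_s}.
\end{equation}
Therefore
$$\ell_{i,s}\le\ln\frac Z{\mu_{i,s}}=\ell_{i,s-1}+\ln(1+kc_i(x_s))\le\ell_{i,s-1}+kc_i(x_s),$$
which is \eqref{pot1}.

Put $\hat\ell=\ln\big(Z/(k(\tau_s-d_s))\big)>0$. The equality in \eqref{Z} and $\beta\ge d_s$ give
$$\hat\ell-\ell_{0,s-1}=\ln\frac{\tau_s-f(x_s)}{\tau_s-d_s}\le\ln\frac{\tau_s-f(x_s)}{\tau_s-\beta}\le\frac{\beta-f(x_s)}{\tau_s-\beta}.$$
The inequality in \eqref{Z} gives
$$\ell_{0,s}-\hat\ell\le\ln\frac{\tau_s-d_s}{\tau_{s+1}-d_s}\le\frac{\tau_s-\tau_{s+1}}{\tau_{s+1}-\beta}.$$
Combining the two, we get
\begin{align*}
(\tau_{s+1}-\beta)\ell_{0,s}&\le(\tau_s-\beta)\hat\ell+\tau_s-\tau_{s+1}\\
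&\le(\tau_s-\beta)\ell_{0,s-1}+\beta-f(x_s)+\tau_s-\tau_{s+1},
\end{align*}
which is \eqref{pot2}.
\end{proof}

\section{Convergence of the NEPM}

Let $\bar x_N=N^{-1}\sum_{s=1}^Nx_s$. In item 1) below, $\Omega$ may have empty interior and Lagrange multipliers need not exist. The levels are then just upper bounds for $f^*$.

\begin{theorem}\label{T:nepm}
For any $k>0$ and any levels $\tau_1\ge\tau_2\ge\dots>f^*$, the NEPM has the following properties:
\begin{enumerate}
\item[1)] under A alone, if $\la_0=ke$, then for all $N\ge1$
\begin{equation}\label{free}
\max_i\{-c_i(\bar x_N)\}\le\frac{\ln(m+1)}{kN},\qquad
\frac{f(\bar x_N)-f^*}{\tau_1-f^*}\le\frac{1+\ln(m+1)}{N},
\end{equation}
and the second bound also holds with the computed value $d_N$ in place of $f^*$;
\item[2)] under A, B and C, for any $\la_0\in\RR^m_{++}$ we have $f^*-d_s=o(1/s)$, the sequence $\mu_s$ converges to a point of $L^*$, $\theta_s\to1$ and $f(x_s)\to f^*$.
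\end{enumerate}
\end{theorem}

\begin{proof}
1) Here $\ell_{i,0}=\ln(m+1)$ for $i=0,\dots,m$. Sum \eqref{pot1} and \eqref{pot2} over $s=1,\dots,N$, with $\beta=f^*$ or $\beta=d_N$. The second choice is admissible because $d_s\le d_N$. Both sums telescope, and it remains to use the convexity of $f$ and $-c_i$.

2) For $\mu^*\in L^*$ let
$$\Psi_s(\mu^*)=k(\tau_{s+1}-d_s)(1+\ell_{0,s})+\sum_{i=1}^m\mu^*_i\ell_{i,s}\ge0 .$$
Apply Lemma \ref{L:pot} with $\beta=d_s\ge d_{s-1}$, and then \eqref{saddle}. For $s\ge2$ we get
$$\Psi_s(\mu^*)-\Psi_{s-1}(\mu^*)\le-k(f(x_s)-d_s)+k(\mu^*,c(x_s))\le-kg_s .$$
So $\Psi_s(\mu^*)$ converges and $\sum g_s<\infty$. As $g_s$ is nonincreasing, $g_s=o(1/s)$. By \eqref{slater} the sequence $\mu_s$ is bounded, and its limit points lie in $L^*$.

Let $\Delta=\lim\Delta_s\ge0$, so that $\tau_{s+1}-d_s\to\Delta$. Take two limit points $\mu'$ and $\mu''$ of $\mu_s$, and form the probability vectors
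$$p'=\frac{(k\Delta,\mu')}{k\Delta+|\mu'|},\qquad p''=\frac{(k\Delta,\mu'')}{k\Delta+|\mu''|},$$
indexed by $0,\dots,m$. By \eqref{nepm}, $\exp(-\ell_{i,s})$ tends to $p_i'$ and to $p_i''$ along the corresponding subsequences. If $\Delta=0$, then
$$(\tau_{s+1}-d_s)\ell_{0,s}=(\tau_{s+1}-d_s)\ln\Big(1+\frac{|\mu_s|}{k(\tau_{s+1}-d_s)}\Big)\to0 .$$
So, for any $\Delta\ge0$, equating the limits of $\Psi_s(\mu')$ along the two subsequences gives
$$\sum_{i:\,p_i'>0}p_i'\ln p_i'=\sum_{i:\,p_i'>0}p_i'\ln p_i'' .$$
The Kullback--Leibler divergence of the two vectors vanishes, hence $p'=p''$. Then $\mu'$ and $\mu''$ are proportional, and therefore equal.

Thus $\mu_s$ converges to a nonzero limit. By \eqref{theta2}, $\theta_s\to1$ and $f(x_s)=\tau_s-\theta_s(\tau_s-d_{s-1})\to f^*$.
\end{proof}

The EPM does not satisfy \eqref{free}. For the problem $\min\{x\mid x\ge0\}$ with $s\Delta_s\to0$, Theorem \ref{T:main} gives $-c(\bar x_N)\sim(\ln N)/(kN)$.

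The MBF method and the quadratic augmented Lagrangian method have no feasibility bound that tends to zero uniformly over problems. To see this, fix $k$, $N$ and an initial multiplier $\mu_0>0$, and let
$$c(x)=x,\qquad f(x)=\mu_0M^{-1}\exp(M(x-x_0)),\qquad x_0=-\frac1{2k},\quad M>0 .$$
In both methods $\mu_s=f'(x_s)$. The updates are $\mu_s=\mu_{s-1}/(1+kx_s)$ and $\mu_s=\max\{0,\mu_{s-1}-kx_s\}$, respectively. Since $f'$ is increasing, induction gives $x_{s-1}<x_s<0$. Hence $\mu_N\le2^N\mu_0$ in the first method and $\mu_N\le\mu_0+N/2$ in the second. As $x_N=x_0+M^{-1}\ln(\mu_N/\mu_0)$, for large $M$ all the points $x_1,\dots,x_N$ violate the constraint by more than $1/(4k)$.

\section{Convergence rate}

Let $f,c_i\in C^2$, $x^*\in X^*$ and $\mu^*\in L^*$, and let the constraints active at $x^*$ be $1,\dots,r$. Put
$$H=\nabla^2_{xx}L(x^*,\mu^*),\qquad a=(\mu_1^*,\dots,\mu_r^*)^T,\qquad \Lambda=\diag(a),$$
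and let $G$ be the $r\times n$ Jacobian of the active constraints at $x^*$. We assume the standard second order conditions:
\begin{equation}\label{sosc}
\rank G=r,\qquad a\in\RR^r_{++},\qquad (Hu,u)>0\ \text{ if } Gu=0,\ u\ne0 .
\end{equation}
Then $L^*=\{\mu^*\}$ and $\sigma=|a|$. For each $z\in\RR^r$ the system
\begin{equation}\label{Q}
Hu=G^Tv,\qquad Gu=z
\end{equation}
has a unique solution, and we write $v=Qz$. For two such solutions, $(Qz,z')=(Hu,u')$. So $Q$ is symmetric and positive semidefinite.

All three methods satisfy
\begin{equation}\label{sys}
\nabla_xL(x_s,\mu_s)=0,\qquad \mu_{i,s}(1+kc_i(x_s))=\theta_s\mu_{i,s-1},\quad i=1,\dots,m .
\end{equation}
They differ only in the equation for $\theta_s$. For a fixed level $\tau=f^*+\Delta$ it is
\begin{equation}\label{close}
\begin{aligned}
\theta_s&=1&&\text{(MBF)},\\
\tau-f(x_s)&=\theta_s(\tau-f(x_{s-1}))&&\text{(EPM)},\\
\tau-f(x_s)&=\theta_s(\tau-L(x_{s-1},\mu_{s-1}))&&\text{(NEPM)}.
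\end{aligned}
\end{equation}
For the NEPM with a moving center, the same equation holds with $\tau=\tau_s$.

Let $q_0=\max_{i>r}(1+kc_i(x^*))^{-1}$, with $q_0=0$ if $r=m$. Taking maxima over $z\in\RR^r\setminus\{0\}$, define
\begin{align*}
\qm&=\max\frac{(Qz,z)}{(Qz,z)+k(\Lambda z,z)},\\
\qe(\Delta)&=\max\frac{(Qz,z)+\Delta^{-1}(a,z)^2}{(Qz,z)+k(\Lambda z,z)+\Delta^{-1}(a,z)^2},\\
\qn(\Delta)&=\max\frac{(Qz,z)}{(Qz,z)+k(\Lambda z,z)+\Delta^{-1}(a,z)^2}.
\end{align*}
We set $\qn(0)=\lim_{\Delta\downarrow0}\qn(\Delta)$.

\begin{theorem}\label{T:rate}
Under \eqref{sosc}, the following statements hold for any $k>0$.
\begin{enumerate}
\item[1)] For each method and each $\Delta>0$, the system \eqref{sys}--\eqref{close} defines a $C^1$ map $(x_{s-1},\mu_{s-1})\mapsto(x_s,\mu_s)$ near its fixed point $(x^*,\mu^*)$. The spectral radius of its Jacobian at this point is $\max\{q_0,q\}$, where $q$ is $\qm$, $\qe(\Delta)$ or $\qn(\Delta)$, respectively.
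\item[2)] As $\Delta$ decreases, $\qe$ does not decrease and $\qn$ does not increase. Moreover,
$$\qn(\Delta)\le\qm\le\qe(\Delta)<1,\qquad \qe(\Delta)\ge\frac{\sigma}{\sigma+k\Delta}.$$
The first inequality is strict unless $Q=0$ or a maximizer in $\qm$ is orthogonal to $a$.
\item[3)] For any $\la_0\in\RR^m_{++}$ and any nonincreasing levels with $\Delta_s\to\Delta\ge0$, the NEPM satisfies
$$\limsup_{s\to\infty}\|(x_s,\mu_s)-(x^*,\mu^*)\|^{1/s}\le\max\{q_0,\qn(\Delta)\}<1 .$$
If $m=1$ and $\Delta=0$, then this upper limit is zero, so the convergence is R-superlinear.
\end{enumerate}
\end{theorem}

\begin{proof}
1) We linearize \eqref{sys}--\eqref{close} at $(x^*,\mu^*)$ and $\theta=1$. Let $(u,v)$, $(u^+,v^+)$ and $\vartheta$ be the variations of $(x_{s-1},\mu_{s-1})$, $(x_s,\mu_s)$ and $\theta_s$. Put $z=Gu$ and $z^+=Gu^+$, and let $v_{(r)}$ be the active part of $v$. From \eqref{sys},
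\begin{equation}\label{lin}
\begin{gathered}
Hu^+=\nabla c(x^*)^Tv^+,\qquad v^+_{(r)}+k\Lambda z^+=v_{(r)}+\vartheta a,\\
(1+kc_i(x^*))v_i^+=v_i,\quad i>r .
\end{gathered}
\end{equation}
Since $\nabla f(x^*)=G^Ta$, the three equations \eqref{close} give, respectively,
\begin{equation}\label{lin2}
\vartheta=0,\qquad \Delta\vartheta=(a,z-z^+),\qquad \Delta\vartheta=-(a,z^+)-(v,c(x^*)).
\end{equation}

Suppose that $(u,v)=0$. Then $v_i^+=0$ for $i>r$, so $v^+_{(r)}=Qz^+$ and $(Q+k\Lambda)z^+=\vartheta a$. In all three cases
$$((Q+k\Lambda)z^+,z^+)=\vartheta(a,z^+)=-\Delta\vartheta^2\le0 .$$
Hence $z^+=0$, then $\vartheta=0$, and $(u^+,v^+)=0$ by \eqref{Q}. The implicit function theorem now provides the $C^1$ map. For the NEPM this argument also works at $\Delta=0$, and the map is jointly $C^1$ in $(x_{s-1},\mu_{s-1},\Delta)$.

Let $J:(u,v)\mapsto(u^+,v^+)$ be the Jacobian. Its range lies in
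$$E=\{(u,v):Hu=\nabla c(x^*)^Tv\},$$
so its nonzero eigenvalues are those of its restriction to $E$. The subspace $E_0\subset E$ on which $v_i=0$ for all $i>r$ is invariant. Since the system \eqref{Q} is nonsingular, the components $v_i$, $i>r$, take arbitrary values on $E$. So they are coordinates on $E/E_0$, and by \eqref{lin} the spectral radius of $J$ on $E/E_0$ is $q_0$.

On $E_0$ we use the coordinate $z$. There $v_{(r)}=Qz$ and $(v,c(x^*))=0$. Eliminating $\vartheta$ from \eqref{lin}--\eqref{lin2}, we obtain
\begin{align*}
(Q+k\Lambda)z^+&=Qz&&\text{(MBF)},\\
(Q+k\Lambda+\Delta^{-1}aa^T)z^+&=(Q+\Delta^{-1}aa^T)z&&\text{(EPM)},\\
(Q+k\Lambda+\Delta^{-1}aa^T)z^+&=Qz&&\text{(NEPM)}.
\end{align*}
In each line the left matrix is positive definite and the right one is positive semidefinite. So the spectral radius on $E_0$ is the maximum of the ratio of their quadratic forms.

2) The monotonicity and the chain of inequalities hold for each fixed $z$. The lower bound follows by taking $z=e$, for which $(a,z)=(\Lambda z,z)=\sigma$.

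If $Q\ne0$ and $\qn(\Delta)=\qm$, then a maximizer $z$ in $\qn(\Delta)$ has $(Qz,z)>0$. Comparing the two quotients at $z$ shows that $(a,z)=0$ and that $z$ is also a maximizer in $\qm$.

3) By Theorem \ref{T:nepm}, $\mu_s\to\mu^*$ and $\theta_s\to1$. Then \eqref{sys} gives $c_i(x_s)\to0$ for $i\le r$. The sequence $x_s$ is bounded by Lemma \ref{L:mass}. Let $x^*+u$ be one of its limit points.

This point minimizes $L(\cdot,\mu^*)$, which is therefore constant on the segment $[x^*,x^*+u]$. Hence $(Hu,u)=0$, and each convex summand of $L(\cdot,\mu^*)$ is affine on the segment. The functions $c_i$, $i\le r$, vanish at both ends, so $Gu=0$. By \eqref{sosc}, $u=0$. Thus $x_s\to x^*$.

Consequently, for large $s$ the step is given by the map from item 1) with parameter $\Delta_s$. This map fixes $(x^*,\mu^*)$ for every parameter value near $\Delta$. Its Jacobian $J$ at the limiting value $\Delta$ has spectral radius $\rho=\max\{q_0,\qn(\Delta)\}$. For $\Delta=0$ this follows from item 1) by continuity.

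Given $\eps>0$, choose a norm in which $\|J\|\le\rho+\eps$. By the mean value inequality, for large $s$ each step multiplies the distance to $(x^*,\mu^*)$ by at most $\rho+2\eps$. This proves the bound. If $m=1$, then $r=1$ and $q_0=\qn(0)=0$.
\end{proof}

The three factors can be far apart. For the problem $\min\{x\mid \eps^2-x^2\ge0\}$ with center $y=0$ we have $a=1/(2\eps)$, $Q=1/(4\eps^3)$ and $\Delta=\eps$. Therefore
$$\qe=\frac1{1+k\eps^2},\qquad \qm=\frac1{1+2k\eps^2},\qquad \qn=\frac1{2+2k\eps^2}.$$
As the feasible set becomes thin, the first two factors tend to $1$. The third stays below $1/2$ for all $k$ and $\eps$.

\section{Concluding Remarks}

Theorems \ref{T:slow} and \ref{T:main} are compatible with the linear rate proved in \cite{edf} for a fixed center. That rate, however, cannot be uniform in the center. By Theorem \ref{T:rate}, the EPM has a convergence factor at most $q$ only if $k\ge\sigma(1-q)/(q\Delta)$. So $k$ has to grow as the center improves.

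The NEPM has no such requirement. At the solution, the Hessian of the EDF is proportional to
$$H+G^T(k\Lambda+\Delta^{-1}aa^T)G .$$
A good center thus adds a large term of rank one to the subproblems of both the EPM and the NEPM, but only the NEPM gains from it. The gain is confined to one direction, so superlinear convergence from the center alone should not be expected in general when $m>1$.

All our results assume exact minimization in \eqref{step}, and the feasibility bound in \eqref{free} concerns the averaged iterate. We have not extended them to the stopping criterion of \cite[Section 8]{edf}, and we have not bounded the cost of the inner minimizations.

\end{document}
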